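# Bribery and Group Identification: The Price of Dictating Many Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

In group identification, $n$ individuals evaluate one another, and a social rule decides who is socially qualified. Protection against bribery has mostly been measured by the hardness of computing an attack. We instead count the objectives that an attacker with unlimited computing power can reach in the worst profile. Under every consensus-respecting consent rule except the liberal rule, and under both standard iterative rules, one bribe can suffice to dictate the status of $n-1$ individuals.

We show that there is a deterministic rule that follows every two-thirds majority and under which, in every profile, $\ell$ bribes reach at most $n^{O(1)}2^{O(\ell^2/n)}$ outcomes. Dictating $k\ge 40\log_2 n$ targets therefore costs $\Omega(\sqrt{nk})$. Up to a constant factor, no consensus-respecting rule does better. For each given budget, a polynomial-time rule with a randomized setup achieves the same bound up to a factor $\log^3 n$ in the exponent. Each of independence, symmetry and monotonicity alone limits the price to $O(k)$ for consensus-respecting rules, up to a logarithmic factor for monotonicity.

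## 1 Introduction

Suppose that the members of an institute decide who among them belongs to a working group. Every member submits an opinion about every member, and a *social rule* turns these opinions into a set of *socially qualified* individuals. This is the group identification model of Kasher and Rubinstein [14]. Its best-studied rules are the consent rules [18], the consensus-start-respecting (CSR) rule and the liberal-start-respecting (LSR) rule.

### 1.1 Manipulative Attacks

In group bribery, an attacker rewrites the opinions of at most $\ell$ individuals. A *general* objective prescribes the status of some target individuals, and an *exact* objective prescribes the status of everyone. Junker [12] surveys these and other attacks, and reads their NP-hardness as partial protection for the rule.

Hardness does not limit what an attack can achieve. Bribery is NP-hard for almost all consent rules, yet they have profiles in which a single bribe reaches $2^{n-1}$ exact objectives. We ask how much protection any rule can offer if the guarantee must hold in every profile and the attacker knows everything.

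We say that the attacker *dictates* a set of targets if every assignment of statuses to these targets is within budget. Under the liberal rule, where everyone decides their own status, dictating $k$ targets costs exactly $k$. However, this rule ignores the opinions that individuals hold about each other.

We show that a rule can follow clear majorities and still be far better protected. For $k\ge40\log_2 n$, the best price that a consensus-respecting rule can guarantee is $\Theta(\sqrt{nk})$ (Theorems 1 and 2). Under the optimal rule, an attacker who may choose any $\sqrt n$ individuals and rewrite their opinions at will can reach only polynomially many outcomes. For each given budget, a polynomial-time rule comes within polylogarithmic factors of the optimal price (Theorem 3). For large $n$, this level of protection is incompatible with each of three classical axioms (Theorem 4).

### 1.2 Related Work

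The study of attacks in group identification began with Yang and Dimitrov [25] and Erdélyi, Reger and Yang [6]. Boehmer et al. [1] treat general and exact bribery, and propose bribery costs as a quality measure. Further results appear in [7, 12, 13]. These works classify the complexity of attacks on specific rules.

The closest bounds that we know concern deterministic rounding. Vander Woude et al. [22] show that, for every partition of $\mathbb R^n$ into sets of measure at most 1, some $\ell_\infty$-ball of radius $\varepsilon$ meets at least $(1+2\varepsilon)^n$ parts. Such partitions are also used in differential privacy [8]. Since $\ell$ bribes can move every average score by about $\ell/n$, the corresponding bound for bribery is exponential in $\ell$. Our rules avoid this obstacle by inspecting the individual ballots as well as their average.

We use several ideas from other areas.

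- The proof of Theorem 1 adapts the fingerprinting argument of Tardos [21], with consensus in the role of the marking assumption [2]. Bun, Ullman and Vadhan [4] use fingerprinting for privacy lower bounds.
- Theorem 2 starts from smooth bounded noise, as in [5, 15], and a form of correlated sampling [9]. In those settings, the guarantee is a probability statement about fixed inputs. Here, the profile and the attack may depend on all random choices made in defining the rule.
- Theorem 3 uses an $L_p$-nested body [20], list merging along a tree as in Wagner's algorithm [24], and a moment argument in the style of [11]. The link between small surface area and stable rounding comes from [10, 15].

Braverman and Minzer [3] show that symmetry is costly for tilings, which parallels part of Theorem 4.

### 1.3 Organisation

Sections 2 to 4 fix the notation, the rules and the measures of protection. Section 5 contains the main results. Section 6 extends the constructions to ternary and partial profiles, and Section 7 lists open questions.

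## 2 Basic Notation

Let $N$ be a set of $n\ge2$ individuals. A *profile* is a function $\varphi:N\times N\to\{-1,1\}$, where $\varphi(i,a)=1$ means that $i$ qualifies $a$. The *ballot* of $i$ is the vector $\varphi_i=\varphi(i,\cdot)$, and the vector of *scores* is
$$c(\varphi)=\frac1n\sum_{i\in N}\varphi_i .$$
We identify subsets of $N$ with vectors in $\{-1,1\}^N$. The VC-dimension of a nonempty family of such vectors is the largest size of a coordinate set on which it shows all sign patterns.

We use the following standard facts. In the first two, $\sigma$ is a vector of independent uniform signs.

**Fact 1** (Dudley; see [23, Chapter 8]). There is a constant $C_0$ such that, for every family $\mathcal Y$ of VC-dimension at most $d$ and every real vector $z$,
$$\mathbb E\max_{y\in\mathcal Y}\sum_a\sigma_az_ay_a\le C_0\sqrt d\,\|z\|_2 .$$

**Fact 2.** If $v_1,\dots,v_k$ have Euclidean norm at most $\varepsilon$, then $\mathbb E\max_i|\langle\sigma,v_i\rangle|\le\varepsilon\sqrt{2\ln(2k)}$.

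**Fact 3** ([16, Chapter 4]). If $X$ is a sum of independent indicators and $x\ge6\,\mathbb EX$, then $\Pr[X\ge x]\le2^{-x}$.

**Fact 4** ([19]). Let $B$ be a convex body with smooth boundary and outer unit normal $\nu$, and let $K$ be compact and convex. Then $t\mapsto\ln\operatorname{vol}(B+tK)$ is concave for $t\ge0$. Its right derivative at $0$ is $\operatorname{vol}(B)^{-1}\int_{\partial B}\max_{x\in K}\langle x,\nu\rangle$.

**Fact 5** ([17, Chapter 2]). For a function $\chi$ of bits $u_b$, let $\Delta_b\chi=\chi|_{u_b=1}-\chi|_{u_b=0}$. If the bits are independent and uniform, then $\operatorname{Var}\chi\le\frac14\sum_b\mathbb E(\Delta_b\chi)^2$.

## 3 Social Rules

### 3.1 Definitions

Bribery leaves $N$ unchanged, so we treat a social rule as a map $f$ from profiles to subsets of $N$. We call $f(\varphi)$ the *outcome*. For $\eta\in(0,1]$, the rule $f$ is

- **$\eta$-majority-respecting** if $c_a(\varphi)\ge\eta$ implies $a\in f(\varphi)$, and $c_a(\varphi)\le-\eta$ implies $a\notin f(\varphi)$;
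- **consensus-respecting** if it is $1$-majority-respecting, i.e. it follows every unanimous verdict;
- **independent** if the status of each $a$ depends only on $\varphi(\cdot,a)$;
- **symmetric** if renaming the individuals in the profile renames them in the same way in the outcome;
- **monotone** if $\varphi\le\varphi'$ entrywise implies $f(\varphi)\subseteq f(\varphi')$.

For $\eta=1/3$, the first property says that every two-thirds majority is followed. Asymptotic notation treats $\eta$ as a constant.

The consent rule $f^{(s,t)}$ accepts a positive self-assessment exactly if at least $s$ individuals share it, and a negative one exactly if at least $t$ do. The individual concerned is counted. We take $1\le s,t\le n$, which makes the rule consensus-respecting. The *liberal rule* is $f^{(1,1)}$.

The CSR rule starts from the individuals whom everyone qualifies, and the LSR rule from those who qualify themselves. Both then add everyone who can be reached along qualifications.

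### 3.2 Example

**Example 1.** Fix an individual $a_1$. For a consent rule with $s\ge2$, let every $a\ne a_1$ be qualified by themselves and by exactly $s-2$ further members of $N\setminus\{a_1\}$. Then $a$ is socially qualified if and only if $a_1$ qualifies $a$. For $t\ge2$, use $t$ in place of $s$ and reverse all opinions. For CSR and LSR, let $a_1$ qualify themselves, and let everyone else qualify only $a_1$.

In each case, the ballot of $a_1$ sets the status of all other individuals.

## 4 Problem Definitions

We use the following problem from [1, 12].

> **$f$-Group Bribery (GB)**
>
> **Given:** A profile $\varphi$, disjoint sets $A^+,A^-\subseteq N$, and a budget $\ell\in\{1,\dots,n\}$.
>
> **Question:** Can one change at most $\ell$ ballots so that the resulting profile $\varphi'$ satisfies $A^+\subseteq f(\varphi')$ and $A^-\cap f(\varphi')=\emptyset$?

Exact Group Bribery (EGB) is the case $A^+\cup A^-=N$.

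Let $R_f(\varphi,\ell)$ be the set of outcomes obtainable from $\varphi$ by changing at most $\ell$ ballots. We define
$$L_f(\ell)=\max_\varphi|R_f(\varphi,\ell)|,\qquad D_f(\ell)=\max_\varphi\ \text{VC-dim}\,R_f(\varphi,\ell).$$

Thus $L_f(\ell)$ is the largest number of YES-instances of EGB with a common profile and budget $\ell$. Likewise, $D_f(\ell)$ is the largest number of targets that can be dictated with budget $\ell$. Clearly, $D_f(\ell)\le\log_2L_f(\ell)$.

### 4.1 Some remarks on these measures

With positive integer prices, a priced bribery or a microbribery of cost $\ell$ changes at most $\ell$ ballots. Our upper bounds therefore cover these attacks too.

The measures bound how many objectives are cheap. They do not exclude any particular objective. This cannot be avoided, since every consensus-respecting rule has a profile in which one changed opinion changes the outcome.

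## 5 Binary profiles

Table 1 summarizes the results of this section.

| Class of rules | $D_f(\ell)$ for every rule | $D_f(\ell)$ for some rule |
|---|---|---|
| all | $\Omega(\ell^2/n)$ | $O(\ell^2/n+\log n)$ |
| polynomial-time | $\Omega(\ell^2/n)$ | $O(\ell^2\log^3 n/n+\log n)$ (∗) |
| independent | $\ge\ell/2$ | $\ell$ |
| symmetric | $\ge\lfloor\ell/4\rfloor$ | $\ell$ |
| monotone | $\Omega(\ell/\log(2n/\ell))$ | $\ell$ |
| non-liberal consent, CSR, LSR | $\ge n-1$ | $\le n$ |

*Table 1: The number of targets that $\ell$ bribes can dictate under consensus-respecting rules. The value $\ell$ is attained by the liberal rule. The rule marked (∗) depends on $\ell$ and has a randomized setup.*

### 5.1 An attack on every consensus-respecting rule

Split $N$ into $G=\lceil n/\ell\rceil\le2n/\ell$ nonempty *blocks* of size at most $\ell$. For $p\in[0,1]^N$, the *random block profile* is defined by independent bits $X_{j,a}$ with mean $p_a$. All members of block $j$ qualify $a$ if $X_{j,a}=1$, and disqualify $a$ otherwise.

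**Theorem 1.** Every consensus-respecting rule $f$ satisfies $D_f(\ell)=\Omega(\ell^2/n)$.

***Proof.*** Let $Y\in\{-1,1\}^N$ be the outcome of the random block profile. The polynomial $F_a(p)=\mathbb E_pY_a$ equals $-1$ when $p_a=0$ and $1$ when $p_a=1$. Put
$$Z_{j,a}=\frac{X_{j,a}-p_a}{\sqrt{p_a(1-p_a)}}.$$
Differentiating the product measure gives
$$\sum_j\mathbb E_p[Y_aZ_{j,a}]=\sqrt{p_a(1-p_a)}\;\frac{\partial F_a}{\partial p_a}.$$

Draw the $p_a$ independently with density $1/(\pi\sqrt{p_a(1-p_a)})$. The right-hand side then has mean $2/\pi$. Hence we can fix $p$, a block $j$ and the ballots of all other blocks such that $Z=(Z_{j,a})_a$ satisfies
$$\mathbb E\langle Y,Z\rangle\ge\frac{2n}{\pi G}\ge\frac\ell\pi .$$

The outcomes that remain possible form a family $\mathcal Y$ of VC-dimension at most $D_f(\ell)$. Let $Z'$ be an independent copy of $Z$. The coordinates of $Z-Z'$ are independent and symmetric, with variance 2. By Jensen's inequality and Fact 1,
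$$\frac\ell\pi\le\mathbb E\max_{y\in\mathcal Y}\langle y,Z\rangle\le\mathbb E\max_{y\in\mathcal Y}\langle y,Z-Z'\rangle\le C_0\sqrt{2nD_f(\ell)}.\qquad\square$$

### 5.2 An optimally protected rule

The attack exploits correlation between the outcome and some ballot. Our rule only admits outcomes for which such correlations are small. It chooses among them by a lottery that is drawn once and then published.

**Theorem 2.** For every $n$ and $\eta\in(0,1]$, there is an $\eta$-majority-respecting rule $f$ such that, for all $\ell\in\{1,\dots,n\}$,
$$L_f(\ell)\le24\,n^5\exp\!\Big(\frac{41\,\ell^2}{\eta^2n}\Big).$$

Let $\psi(t)=\frac12\big(1+\sin\frac{\pi t}{2\eta}\big)$ on $[-\eta,\eta]$, extended by $0$ to the left and by $1$ to the right. Put $M=\pi^2/(8\eta^2)$. Then $\psi(t)+\psi(-t)=1$, the derivative $\psi'$ is even and $M$-Lipschitz, and $\psi'^2\le2M\psi$.

Each profile defines a probability distribution on outcomes,
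$$q_\varphi(y)=\prod_{a\in N}\psi\big(y_ac_a(\varphi)\big).$$
Every outcome with $q_\varphi(y)>0$ has $y_a=\operatorname{sign}c_a(\varphi)$ whenever $|c_a(\varphi)|\ge\eta$.

**Lemma 1.** One can declare outcomes *admissible* for each profile $\varphi$, and define functions $W_{\varphi,\ell}\ge0$, such that:

1. The outcomes admissible for $\varphi$ have $q_\varphi$-probability at least $1/2$.
2. If $\varphi'$ differs from $\varphi$ in at most $\ell$ ballots and $y$ is admissible for $\varphi'$, then $q_{\varphi'}(y)\le W_{\varphi,\ell}(y)$.
3. $\sum_yW_{\varphi,\ell}(y)\le2n^3e^{33M\ell^2/n}$.

***Proof.*** For a given $\ell$, put
$$h=\ell/n,\qquad\beta=Mh^2,\qquad P=\psi+2\beta,\qquad g=h\psi'/P.$$
From $h^2\psi'^2\le2\beta\psi$, we get $|g|\le1/2$ and $Pg^2\le2\beta$.

Suppose that $t'-hu'=t-hu$ with $|u|,|u'|\le1$. We estimate $\psi$ at this common point by Taylor's theorem, once from $t'$ and once from $t$. This gives
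$$P(t')\big(1-u'g(t')\big)\le P(t)\big(1-ug(t)+\beta/P(t)\big).$$
Since $1+v\le e^v$, and $1-v\ge e^{-v-v^2}$ for $|v|\le1/2$, it follows that
$$\psi(t')\le e^{u'g(t')+g(t')^2}\cdot P(t)\,e^{-ug(t)+\beta/P(t)}.\tag{1}$$

For $i\in N$, write $t_a=y_ac_a(\varphi)$ and $u_a=y_a\varphi(i,a)$, and define
$$\alpha_{\varphi,\ell,i}(y)=\prod_ae^{u_ag(t_a)+g(t_a)^2},\qquad\omega_{\varphi,\ell,i}(y)=\prod_aP(t_a)\,e^{-u_ag(t_a)+\beta/P(t_a)}.$$

Let $\varphi$ and $\varphi'$ agree outside a set $S$ of exactly $\ell$ ballots. In coordinate $a$, apply (1) with $t=y_ac_a(\varphi)$ and $u=\frac{y_a}\ell\sum_{i\in S}\varphi(i,a)$, and with $t',u'$ defined in the same way from $\varphi'$. Multiplying over $a$ yields
$$q_{\varphi'}(y)\le\prod_{i\in S}\big(\alpha_{\varphi',\ell,i}(y)\,\omega_{\varphi,\ell,i}(y)\big)^{1/\ell}\le\max_{i\in N}\alpha_{\varphi',\ell,i}(y)\cdot\sum_{i\in N}\omega_{\varphi,\ell,i}(y).\tag{2}$$
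The last expression no longer involves the choice of $S$.

We now bound the two factors on average. Summing over $y_a=\pm1$, we have $\sum P(t_a)=1+4\beta$. We also have $\sum P(t_a)u_ag(t_a)=0$, because $\psi'$ is even. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives
$$\psi\,e^{ug+g^2}\le P+Pug+\tfrac{13}2\beta,\qquad P\,e^{-ug+\beta/P}\le P-Pug+6\beta.$$
Therefore
$$\sum_yq_\varphi(y)\,\alpha_{\varphi,\ell,i}(y)\le e^{17\beta n},\qquad\sum_y\omega_{\varphi,\ell,i}(y)\le e^{16\beta n}.\tag{3}$$

Call $y$ admissible for $\varphi$ if $\alpha_{\varphi,\ell,i}(y)\le2n^2e^{17M\ell^2/n}$ for all $i\in N$ and all $\ell\le n$. Property 1 follows from (3) by Markov's inequality and a union bound. Finally, set
$$W_{\varphi,\ell}=2n^2e^{17M\ell^2/n}\sum_{i\in N}\omega_{\varphi,\ell,i}.$$
Properties 2 and 3 follow from (2) and (3). $\square$

***Proof of Theorem 2.*** Give each outcome $y$ an independent uniform number $U_y\in(0,1]$. Let $f(\varphi)$ be the lexicographically first admissible outcome with $U_y\le2n^2q_\varphi(y)$. By Property 1, for a fixed $\varphi$, no such outcome exists with probability at most $e^{-n^2}$.

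By Property 2,
$$R_f(\varphi,\ell)\subseteq\{y:U_y\le2n^2W_{\varphi,\ell}(y)\}.$$
By Property 3, the set on the right has expected size at most $4n^5e^{33M\ell^2/n}$. By Fact 3, it exceeds six times this bound with probability at most $2^{-24n^5}$.

There are $2^{n^2}$ profiles, and $2^{n^2}\big(e^{-n^2}+n2^{-24n^5}\big)<1$. Hence one choice of the numbers $U_y$ works for all profiles and budgets. Fix this choice. The rule is $\eta$-majority-respecting because $q_\varphi(f(\varphi))>0$, and the stated bound holds because $33\pi^2/8<41$. $\square$

**Corollary 1.** Let $40\log_2n\le k\le n$.

1. Under the rule of Theorem 2, in every profile and for every set of $k$ targets, at most $2^{k/2}$ of the $2^k$ status assignments can be reached with budget $\eta\sqrt{nk}/16$.
2. Under every consensus-respecting rule, there is a profile in which some $k$ targets can be dictated with budget $O(\sqrt{nk})$.

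***Proof.*** For the first claim, $\log_2(24n^5)\le k/4$ and $41\log_2(e)\,k/256\le k/4$. The second follows from Theorem 1. If the budget required there exceeds $n$, bribe everyone and use consensus. $\square$

### 5.3 A polynomial-time rule

The lottery above has exponential size. We now replace it by a set of candidates that can be searched along a binary tree.

**Theorem 3.** Fix a rational $\eta\in(0,1]$. Given $n$ and $\ell$, a randomized algorithm produces in time $n^{O(1)}$ a description of a deterministic $\eta$-majority-respecting rule $f$ that can be evaluated in time $n^{O(1)}$. With probability at least $1-2^{-n}$,
$$\log_2L_f(\ell)=O\Big(\log n+\frac{\ell^2\log^3n}{n}\Big).$$

On this event, the bound holds for all profiles at once, so the description may be public.

**The body.** Let $w=2\lceil\log_2n\rceil$. Take a complete binary tree of depth $d\le w$, and give each leaf $2w$ coordinates. There are $m=2w2^d$ coordinates in total. For a node $v$, let $z_v$ be the restriction of $z$ to the $m_v$ coordinates below $v$. Define
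$$Q_v(z)=\begin{cases}\|z_v\|_2^2&\text{if $v$ is a leaf,}\\ Q_{v'}(z)^2+Q_{v''}(z)^2&\text{if $v$ has children $v',v''$.}\end{cases}$$
Let $B_v=\{Q_v\le1\}\subseteq\mathbb R^{m_v}$ and $V_v=\operatorname{vol}(B_v)$. We drop the index at the root.

Each $B_v$ is a convex body in $[-1,1]^{m_v}$ with smooth boundary, and it is invariant under sign changes of coordinates. At height $j$, the polynomial $Q_v$ is homogeneous of degree $2^{j+1}=m_v/w$. Hence $\operatorname{vol}\{Q_v\le t\}=t^wV_v$.

For an inner node $v$, the body $B_v$ lies in $B_{v'}\times B_{v''}$ and contains all points with $Q_{v'},Q_{v''}\le2^{-1/2}$. So
$$V_v\ge2^{-w}V_{v'}V_{v''}.\tag{4}$$

**Lemma 2.** The surface area of $B$ is at most $6\sqrt{wm}\,V$.

***Proof.*** Let $z$ be uniform in $B_v$, where $v$ has height $j$. The value $Q_v(z)$ is independent of the direction of $z$. By homogeneity,
$$\mathbb E\big[\|\nabla Q_v\|_2^2\,\big|\,Q_v=t\big]=\gamma_j\,t^{2-2^{-j}}$$
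for some $\gamma_j$, and $\gamma_0=4$.

Now let $v$ have height $j+1$. The pair $(s',s'')=(Q_{v'}^2,Q_{v''}^2)$ has density proportional to $(s's'')^{w/2-1}$ on the triangle $s'+s''\le1$. Given this pair, the directions of the two halves are distributed as in $B_{v'}$ and $B_{v''}$. Moreover,
$$\|\nabla Q_v\|_2^2=4s'\|\nabla Q_{v'}\|_2^2+4s''\|\nabla Q_{v''}\|_2^2.$$
For $\lambda\sim\operatorname{Beta}(w/2,w/2)$, we have $\mathbb E\lambda^2=\frac{w+2}{4(w+1)}$. Jensen's inequality gives
$$\gamma_{j+1}=8\gamma_j\,\mathbb E\lambda^{2-2^{-j-1}}\le8\gamma_j(\mathbb E\lambda^2)^{1-2^{-j-2}}\le2\gamma_j\Big(1+\frac1w\Big)4^{2^{-j-2}}.$$
Since $d\le w$, we obtain $\gamma_d\le8e\,2^d\le25\cdot2^d$. By the coarea formula and the Cauchy–Schwarz inequality,
$$\frac{\operatorname{area}(\partial B)}{w+1}\le\int_0^1\operatorname{area}\{Q=t\}\,dt=\int_B\|\nabla Q\|_2\le5\cdot2^{d/2}V.$$
The claim follows from $2^d=m/(2w)$ and $w\ge2$. $\square$

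Call $K\subseteq\mathbb R^m$ *small* if it is the convex hull of at most $2n$ pairs $\pm x_i$ with $\|x_i\|_\infty\le1/(24w\sqrt m)$. An *antichain* is a set of nodes none of which lies below another.

**Lemma 3.** Let $K$ be small.

1. $\operatorname{vol}(B+K)\le2V$.
2. $\operatorname{vol}\{z:z+K\subseteq B\}\ge V/2$.
3. Let $\mathcal C$ be an antichain. Every slice of $B+K$ obtained by fixing $z_v$ for all $v\in\mathcal C$ has volume at most $2V\prod_{v\in\mathcal C}(11^w/V_v)$.

Slices are measured in their own dimension, and a point has zero-dimensional volume 1.

***Proof.*** Let $I=\int_{\partial B}\max_{x\in K}\langle x,\nu\rangle$. Average the integrand over all sign changes of the coordinates. Fact 2, Lemma 2 and $\ln(4n)\le2w$ give $I\le V/2$. Claim 1 now follows from Fact 4.

For Claim 2, let $z$ be an interior point of $B$ with $z+K\not\subseteq B$. Take the largest $t$ with $z+tK\subseteq B$, so that $0<t<1$. Some vertex $x$ of $K$ has $p=z+tx\in\partial B$, and this vertex maximizes $\langle\cdot,\nu(p)\rangle$ over $K$.

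Let $\Sigma_x$ be the set of boundary points at which $x$ is such a maximizer. The points $p-tx$ with $p\in\Sigma_x$ and $0\le t\le1$ fill volume at most $\int_{\Sigma_x}\langle x,\nu\rangle$. For distinct vertices, $\Sigma_x\cap\Sigma_{x'}$ has area zero, because the nonzero homogeneous polynomial $\langle x-x',\nabla Q\rangle$ vanishes on it. So the excluded points of $B$ have total volume at most $I\le V/2$.

For Claim 3, let $z^\circ$ denote $z$ with all coordinates below $\mathcal C$ set to zero, and let $K^\circ=\{x^\circ:x\in K\}$. Put
$$B'=\{z:z^\circ\in B\text{ and }z_v\in B_v\text{ for all }v\in\mathcal C\}.$$
Since $z\in B$ implies $z^\circ\in B$, the set $B'+K^\circ$ contains the product of the slice with $\prod_{v\in\mathcal C}B_v$. We show that a mild contraction maps $B'$ into $B$.

For each node $u$ that is not strictly below $\mathcal C$, let
$$\delta_u=\frac14\sum_v2^{-\operatorname{dist}(u,v)},$$
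where $v$ ranges over the nodes of $\mathcal C$ in the subtree of $u$. Then $\delta_u\le1/4$. Put $\tau_u=4$ for $u\in\mathcal C$, and $\tau_u=1+4\delta_u$ otherwise.

Define $Q'_u=Q_u/\tau_u$ if $u$ is a leaf or belongs to $\mathcal C$, and $Q'_u=(Q'^2_{u'}+Q'^2_{u''})/\tau_u$ otherwise. We claim that, for $z\in B'$,
$$Q'_u(z)\le\max\{Q_u(z^\circ),\delta_u\}.$$
This is immediate at leaves and on $\mathcal C$. At any other node, $\delta_{u'}+\delta_{u''}=2\delta_u$, so induction gives
$$\tau_uQ'_u(z)\le Q_u(z^\circ)+4\delta_u^2\le\tau_u\max\{Q_u(z^\circ),\delta_u\}.$$

By homogeneity, $Q'(z)=Q(\Gamma z)$ for a diagonal matrix $\Gamma$ with diagonal entries in $(0,1]$ and
$$\det\Gamma^{-1}=\prod_u\tau_u^w\le(4e)^{w|\mathcal C|}\le11^{w|\mathcal C|}.$$
Thus $\Gamma B'\subseteq B$. The set $\Gamma K^\circ$ is small, so Claim 1 yields $\operatorname{vol}(B'+K^\circ)\le2V\cdot11^{w|\mathcal C|}$. $\square$

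**The candidates.** Put $r=4n^2$ and $H=8mr\,11^w$. We work on a grid $\theta\mathbb Z^m$, where $\theta$ is a small power of two specified below. Independently, each node $v$ *keeps* a random subset of $\theta\mathbb Z^{m_v}$. Each point is kept with probability $p_v$, and any $k\le r$ distinct points are all kept with probability at most $p_v^k$.

Let $\Lambda_v$ consist of the grid points $z$ for which $z_u$ is kept at every node $u$ in the subtree of $v$. Let $\pi_v$ be the product of the $p_u$ over this subtree, and put
$$\mu_v=\pi_vV_v/\theta^{m_v}.$$
We arrange that $H\le\mu_v\le5^wH$ at every node, as follows.

- A leaf divides space into cubes whose side $s\ge\theta$ is a power of two. It keeps one uniform grid point per cube, with $r$-wise independent choices. Then $\mu_v=V_v/s^{2w}$, and we choose $s$ accordingly.
- An inner node keeps points $r$-wise independently, with $p_v$ a power of two. A suitable $p_v\le1$ exists because (4) gives $\mu_v/p_v\ge2^{-w}H^2\ge2H$.

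The side $s$ and the probabilities at inner nodes do not depend on $\theta$.

**Lemma 4.** Let $K$ be small and contain $[-\theta,\theta]^m$, and let $x\in\mathbb R^m$.

1. With probability at least $1-2^{-r}$, fewer than $5\mu$ points of $\Lambda$ lie in $x+B+K/2$.
2. With probability at least $1/2$, some $z\in\Lambda$ satisfies $z-x+K/2\subseteq B$.

***Proof.*** In either claim, let $Z$ be the set of grid points that satisfy the stated geometric condition, and let $X=|Z\cap\Lambda|$. The cubes of side $\theta$ centered at the points of $Z$ lie in $x+B+K$. By Lemma 3(1), $\mathbb EX\le2\mu$.

In Claim 2, every point $z'$ with $z'-x+K\subseteq B$ rounds to a point of $Z$. So in that case Lemma 3(2) also gives $\mathbb EX\ge\mu/2$.

Give a tuple $(z^1,\dots,z^k)\in Z^k$ the weight $\prod_vp_v^{n_v}$, where $n_v$ is the number of distinct vectors among $z^1_v,\dots,z^k_v$. For $k\le r$, the moment $\mathbb EX^k$ is at most the total weight of these tuples.

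Append a point $z$ to a tuple of length less than $r$. Let $\mathcal C$ be the antichain of maximal nodes $v$ at which $z_v$ repeats an earlier vector. The weight is multiplied by $\pi_{\rm root}/\prod_{v\in\mathcal C}\pi_v$.

The points with $\mathcal C=\emptyset$ contribute a total factor of at most $\mathbb EX$. For a given $\mathcal C\ne\emptyset$, there are at most $r^{|\mathcal C|}$ choices of the repeated vectors. By Lemma 3(3), each choice has at most
$$\frac{2V}{\theta^m}\prod_{v\in\mathcal C}\frac{11^w\theta^{m_v}}{V_v}$$
completions in $Z$. The contribution of $\mathcal C$ is therefore at most $2\mu\,(r\,11^w/H)^{|\mathcal C|}=2\mu\,(8m)^{-|\mathcal C|}$.

The tree has at most $m$ nodes. Hence all nonempty antichains together contribute at most $2\mu(e^{1/8}-1)\le\mu/2$, and
$$\mathbb EX^k\le\mathbb EX\,(\mathbb EX+\mu/2)^{k-1}\qquad(1\le k\le r).$$
Claim 1 follows from Markov's inequality with $k=r$. Claim 2 follows from $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2$. $\square$

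***Proof of Theorem 3.*** Let $h=4\ell/(\eta n)$. Choose the largest $d\ge0$ with
$$m=2w2^d\le\min\{n,(24wh)^{-2}\}.$$
If there is none, then either $n$ is bounded or $\ell^2\log^3n/n=\Omega(n)$. In both cases the claimed bound holds for every rule, and we use simple majority.

Otherwise, split the coordinates $a\in N$ into
$$\lceil n/m\rceil=O(1+\ell^2\log^2n/n)$$
groups of size $m$, padding the last group with zero coordinates. We treat each group separately, and restrict all $n$ ballots to it. For a profile $\varphi$, put
$$x_\varphi=\frac2\eta\,c(\varphi),\qquad K_\varphi=h\cdot\operatorname{conv}\big(\{\pm\varphi_i:i\in N\}\cup\{\pm e_1,\dots,\pm e_m\}\big),$$
where the $e_a$ are the unit vectors. The set $K_\varphi$ is small. Let $\theta$ be the largest power of two not exceeding $\min\{s,h/m\}$, so that $K_\varphi$ contains $[-\theta,\theta]^m$.

*The rule.* The setup draws $r$ independent copies of $\Lambda$. Given $\varphi$, the rule computes the lists
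$$\Lambda_v\cap\big((x_\varphi)_v+B_v\big)$$
for every copy, from the leaves upward. It takes the first point $z$ in a root list with $z-x_\varphi+K_\varphi/2\subseteq B$, and qualifies $a$ exactly if $z_a>0$. If some list reaches size $5^{w+1}H$, or no such point exists, it uses simple majority instead.

The selected point satisfies $\|z-x_\varphi\|_\infty\le1$, and $|c_a(\varphi)|\ge\eta$ implies $|(x_\varphi)_a|\ge2$. So the rule is always $\eta$-majority-respecting.

*Running time.* We have $H,1/\theta=n^{O(1)}$, and only grid points with coordinates bounded by $2/\eta+7$ matter. These points have encodings of polynomial length. Random polynomials of degree less than $r$ over a sufficiently large binary field supply the $r$-wise independent choices.

At a leaf, $s^{2w}\le V_v=\pi^w/w!$, so the cubes have diameter less than 5. At most $6^{2w}\mu_v=n^{O(1)}$ of them meet a given unit ball, and a search through adjacent cubes finds them. At an inner node, we filter the product of the two child lists. The final inclusion test evaluates $Q$ at the translated generators of $K_\varphi/2$. Since $Q$ has degree at most $m$, this can be done exactly in polynomial time.

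*Protection.* Apply Lemma 4(1) to every subtree of every copy. The projection of $K_\varphi$ is small for each subtree, and the proof needs only $H\ge8m_vr\,11^w$. Also apply Lemma 4(2) to the $r$ independent copies. Except with probability at most
$$2^{n^2}\,n\,(rm+1)\,2^{-r}\le2^{-n},$$
the following holds for all profiles and groups: the fallback is never used, and every copy has fewer than $5\mu$ points in $x_\varphi+B+K_\varphi/2$.

Suppose that $\varphi'$ differs from $\varphi$ on a set $S$ of at most $\ell$ ballots. Then $x_{\varphi'}-x_\varphi=b'-b$, where
$$b=\frac2{\eta n}\sum_{i\in S}\varphi_i\in K_\varphi/2,\qquad b'=\frac2{\eta n}\sum_{i\in S}\varphi'_i\in K_{\varphi'}/2.$$
The point $z$ selected for $\varphi'$ therefore satisfies
$$z-x_\varphi=(z-x_{\varphi'}+b')-b\in B+K_\varphi/2.$$
So each group has at most $5r\mu=n^{O(1)}$ reachable outcomes. Multiplying over the groups proves the theorem. $\square$

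### 5.4 Independent, symmetric and monotone rules

We now show that, for large $n$, the rule of Theorem 2 must violate all three axioms.

**Theorem 4.** Let $f$ be consensus-respecting.

1. If $f$ is independent, then $D_f(\ell)\ge\ell/2$.
2. If $f$ is symmetric, then $D_f(\ell)\ge\lfloor\ell/4\rfloor$.
3. If $f$ is monotone, then $D_f(\ell)=\Omega(\ell/\log(2n/\ell))$. If it is also $\eta$-majority-respecting for a fixed $\eta<1$, then $D_f(\ell)=\Omega(\ell)$.

***Proof (independence).*** Let the blocks of Section 5.1 switch, one after another, from qualifying no one to qualifying everyone. Every individual changes status at some step. Hence some step changes at least $n/G\ge\ell/2$ statuses. By independence, the block that switches in this step can set each of these statuses separately. $\square$

***Proof (symmetry).*** We may assume $k=\lfloor\ell/4\rfloor\ge1$. Split $N$ into parts $N_1,\dots,N_q$ with $q\ge2$ and sizes between $k$ and $2k$. Let members of $N_j$ qualify members of $N_{j'}$ exactly if $j<j'$ or $j'=q$.

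By symmetry, the outcome is a union of parts. By consensus, it omits $N_1$ and contains $N_q$. So for some $j$, it omits $N_j$ and contains $N_{j+1}$. Put $S=N_j\cup N_{j+1}$, and note that $|S|\le\ell$.

Each individual outside $S$ has the same opinion about all members of $S$. Renaming the members of $S$ therefore changes only ballots in $S$. By symmetry, these changes let the outcome meet $S$ in any subset of size $|N_{j+1}|$. Both parts have at least $k$ members, so any $k$ members of $S$ can be dictated. $\square$

***Proof (monotonicity).*** Use the random block profile with $p_a=1/(1+e^{-t_a})$. Let $Y_a\in\{0,1\}$ be the status of $a$, and let $F_a(t)=\mathbb EY_a$.

Put $\rho=\ln(20G)$. By consensus and a union bound, $F_a\le1/20$ when $t_a\le-\rho$, and $F_a\ge19/20$ when $t_a\ge\rho$. If $f$ is $\eta$-majority-respecting with $\eta<1$, Markov's inequality gives the same conclusion for $\rho=\ln(40/(1-\eta))$. It suffices to prove $D_f(\ell)=\Omega(\ell/\rho)$.

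Draw $T$ uniformly from $[0,10\rho]$ and each $\xi_a$ uniformly from $[-11\rho,\rho]$, all independently. Set $t_a=T+\xi_a$. Integrating over $\xi_a$ and over $T$, respectively, gives
$$\mathbb E\,\partial_aF_a\ge\frac{0.9}{12\rho},\qquad\mathbb E\sum_b\partial_bF_a\le\frac1{10\rho}.$$
Hence
$$\mathbb E\Big[\partial_aF_a-\sum_{b\ne a}\partial_bF_a\Big]\ge\frac1{20\rho}.$$

Now $\partial_bF_a=p_b(1-p_b)\sum_j\mathbb E\Delta_{j,b}Y_a$, where $\Delta_{j,b}$ is the difference in the bit $X_{j,b}$. By monotonicity, these differences lie in $\{0,1\}$. Put $\kappa_b=2p_b(1-p_b)$. We can fix $t$, a block $j$ and the ballots of all other blocks such that
$$\sum_a\Big(\kappa_a\mathbb E\Delta_aY_a-\sum_{b\ne a}\kappa_b\mathbb E\Delta_bY_a\Big)\ge\frac n{10\rho G}.\tag{5}$$
Here, differences and expectations refer to the bits $u_b=X_{j,b}$.

Generate each $u_b$ independently as follows. Fix it to 1 with probability $p_b^2$, and to 0 with probability $(1-p_b)^2$. With the remaining probability $\kappa_b$, call it *free* and make it uniform. Let $J$ be the set of free coordinates, and let $I_{ab}$ be the mean of $\Delta_bY_a$ given $J$ and the fixed bits.

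Since $\Delta_bY_a$ does not depend on coordinate $b$, we have $\mathbb E[\mathbf 1_{b\in J}I_{ab}]=\kappa_b\mathbb E\Delta_bY_a$. Dropping the negative terms with $a\notin J$ in (5), we find a choice of $J$ and of the fixed bits with
$$\sum_{a\in J}\Big(I_{aa}-\sum_{b\in J\setminus\{a\}}I_{ab}\Big)\ge\frac\ell{20\rho}.$$
Each summand is at most 1. So the set $A$ of indices with a positive summand has at least $\ell/(20\rho)$ elements.

For $a\in A$, apply Fact 5 to the Boolean function $\Delta_aY_a$. Since
$$|\Delta_b\Delta_aY_a|\le\Delta_bY_a|_{u_a=0}+\Delta_bY_a|_{u_a=1},$$
we obtain
$$I_{aa}(1-I_{aa})\le\frac12\sum_{b\in J\setminus\{a\}}I_{ab}<\frac12I_{aa}.$$
Thus $\mathbb E[(2u_a-1)(2Y_a-1)]=I_{aa}>1/2$. Summing over $A$ and applying Fact 1 gives $|A|/2\le C_0\sqrt{D_f(\ell)\,|A|}$. Hence $D_f(\ell)\ge|A|/(4C_0^2)$. $\square$

A symmetric and monotone rule can follow clear majorities and still nearly match these bounds.

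**Proposition 1.** For each rational $\eta\in(0,1]$, there is a symmetric, monotone, $\eta$-majority-respecting polynomial-time rule with $L_f(\ell)\le(n+1)2^{8\ell/\eta}$ for all $\ell$.

***Proof.*** Let $f(\varphi)$ be the largest maximizer of
$$\Phi(S)=\sum_{a\in S}\big(c_a(\varphi)-\eta\big)+\frac{\eta|S|^2}n.$$
It is unique because $\Phi$ is supermodular, so $f$ is symmetric. It can be found by sorting the scores.

Suppose that $\varphi\le\varphi'$, with objectives $\Phi,\Phi'$ and outcomes $S,S'$. Then
$$\Phi'(S\cup S')-\Phi'(S')\ge\Phi(S)-\Phi(S\cap S')\ge0.$$
So $S\subseteq S'$, and $f$ is monotone.

Let $S=f(\varphi)$ and $\tau=\eta(1-2|S|/n)$. Adding a disjoint set $X$ to $S$ changes $\Phi$ by $\sum_{a\in X}(c_a-\tau)+\eta|X|^2/n$. Removing a subset $X$ changes it by $\sum_{a\in X}(\tau-c_a)+\eta|X|^2/n$. Neither change is positive.

Taking singletons shows that $c_a>\tau$ on $S$ and $c_a<\tau$ elsewhere. Since $|\tau|\le\eta$, the rule is $\eta$-majority-respecting. Taking larger sets shows that at most $2\delta n/\eta$ scores lie within $\delta$ of $\tau$, for every $\delta>0$.

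Now fix the original profile and the size of the outcome after bribery. This size determines the new threshold $\tau$. Each score moves by at most $2\ell/n$, so only individuals whose original score is within $2\ell/n$ of $\tau$ have an undetermined status. Their new scores are within $4\ell/n$ of $\tau$, so there are at most $8\ell/\eta$ of them. $\square$

## 6 Ternary and partial profiles

In a ternary profile, an individual may be indifferent [6, 12]. We encode indifference as 0, and define scores as before.

**Corollary 2.** Theorems 2 and 3 hold for ternary profiles, with 48 in place of 24 in Theorem 2.

***Proof.*** The proofs use only $|\varphi(i,a)|\le1$ and the number of profiles, which is now $3^{n^2}$. In the lottery of Theorem 2, replace $2n^2$ by $4n^2$. In Theorem 3, the value $r=4n^2$ still suffices. $\square$

In a partial profile, some entries are unknown. Suppose that they are confined to $\ell_1$ ballots, and that the attacker has budget $\ell_2$, where $\ell_1+\ell_2\le n$. All completions and attacks together then produce at most $L_f(\ell_1+\ell_2)$ outcomes. Under the rule of Theorem 2, this number is polynomial whenever $\ell_1+\ell_2=O(\sqrt{n\log n})$.

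## 7 Conclusion

For $k\ge40\log_2n$, the best worst-case price of dictating $k$ targets under a consensus-respecting rule is $\Theta(\sqrt{nk})$. Following every two-thirds majority costs only a constant factor. Polynomial running time costs a polylogarithmic factor, provided that the rule is drawn for a given budget. Independence or symmetry brings the best price down to $\Theta(k)$, and monotonicity does so up to a logarithmic factor.

Several questions remain open. We have not determined the price for fewer than logarithmically many targets. The rule of Theorem 3 has a running time of high degree, and we do not know an explicit polynomial-time rule that is near-optimal for all budgets at once. We also do not know whether the logarithm in Theorem 4(3) is needed. Finally, one could ask for the optimal protection against microbribery, where stronger bounds may be possible, and against control by adding or deleting individuals.
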